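# Tight bounds for estimating the entropy of monotone distributions from aggregated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the query complexity of estimating the entropy of a monotone distribution over $[n]$ in the two access models of Canonne and Rubinfeld. In these models, samples are supplemented by exact queries to the probability mass function (*dual access*) or to the cumulative distribution function (*cumulative dual access*). For constant additive error, the complexity is

- $\Theta(\log^{4/3} n)$ with dual access, and
- $\Theta(\log^{2/3} n)$ with cumulative dual access.

The second bound refutes the $\mathrm{poly}(\log\log n)$ upper bound stated by Canonne and Rubinfeld. The gap between the two models on this problem is thus quadratic, not exponential. More generally, for every budget $q\le n^{1/3}$ and every known bound on the total variation distance to monotonicity, we find the optimal error in both models up to absolute constant factors.

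We also show that an exponential gap does hold for a related task: approximating within a factor $2$ the entropy of a monotone distribution whose entropy is at least $3$.

## 1 Introduction

### 1.1 Background

Estimating the entropy $H(D)$ of a distribution $D$ over $[n]$ to constant additive error takes $\Theta(n/\log n)$ samples [VV11]. The task is much easier if the algorithm may also look up probabilities, as Batu et al. [BDKR05] and Guha et al. [GMV06] showed for multiplicative error. Canonne and Rubinfeld [CR14] studied such access systematically, and obtained additive error $\Delta$ with $O(\log^2(n/\Delta)/\Delta^2)$ queries. Caferov, Kaya, O'Donnell and Say [CKOS15] then proved an $\Omega(\log^2 n/\Delta^2)$ lower bound, which also holds with cumulative queries. Any substantial improvement therefore needs an assumption on $D$. This paper concerns the one proposed in [CR14], that $D$ is monotone or close to monotone.

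### 1.2 The model: dual and cumulative dual oracles

**Definition 1** ([CR14]). *Dual access* to $D$ consists of an oracle $\mathsf{SAMP}$, returning an independent sample of $D$, and an oracle $\mathsf{EVAL}$, returning $D(x)$ on input $x$. In *cumulative dual access*, $\mathsf{EVAL}$ is replaced by $\mathsf{CEVAL}$, which returns $\sum_{y\le x}D(y)$.

Every oracle call counts as one query. Answers are exact, and algorithms may be randomized and adaptive. Two $\mathsf{CEVAL}$ queries simulate an $\mathsf{EVAL}$ query.

A distribution is *monotone* if $D(1)\ge\dots\ge D(n)$. It is *$\eta$-close to monotone* if it is within total variation distance $\eta$ of a monotone distribution.

**Definition 2.** Let $\mathrm{err}_{\rm dual}(n,q,\eta)$ be the infimum of the $\Delta$ for which some algorithm, knowing $n$ and $\eta$ and making at most $q$ dual queries, estimates $H(D)$ to within $\pm\Delta$ with probability at least $2/3$ for every $D$ that is $\eta$-close to monotone. Define $\mathrm{err}_{\rm cum}(n,q,\eta)$ in the same way for cumulative dual access.

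### 1.3 Motivation and discussion

Entropy estimation for (nearly) monotone distributions is the problem that [CR14, Sect. 4.2] uses to separate the two models. That section states two results:

- with dual access, constant error needs $\Omega(\log n)$ queries for distributions that are $O(1/\log n)$-close to monotone;
- with cumulative dual access, $\tilde O\big(\log^2(\frac{\log n}{\Delta})/\Delta^2\big)$ queries suffice for monotone distributions, and also for those that are $O(1/\log n)$-close.

The first result leaves the dual complexity between $\log n$ and $\log^2 n$, and gives no lower bound for exactly monotone distributions. The second, as we prove, is false; Remark 13 locates the gap in its proof. We know of no later work that closes the first gap or corrects the second statement. It was therefore unclear how much monotonicity helps in either model, and whether this problem separates them at all.

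### 1.4 Our results and techniques

Write $L=\ln n$ and

$$\rho=\frac{L}{\sqrt q}\,\min\Big\{1,\frac Lq\Big\},\qquad \tau=L\,\min\Big\{\eta,\sqrt{\frac\eta q}\Big\}.$$

**Theorem 1.** *For all sufficiently large $n$, all integers $1\le q\le n^{1/3}$ and all $\eta\in[0,1]$,*

$$\mathrm{err}_{\rm dual}(n,q,\eta)=\Theta(\rho+\tau),\qquad \mathrm{err}_{\rm cum}(n,q,\eta)=\Theta\Big(\frac\rho q+\tau\Big),$$

*where the implied constants are absolute.*

In this range, cumulative access divides the optimal error for monotone distributions by the number of queries. It does not reduce the error caused by departures from monotonicity. Solving for $q$ at $\eta=0$ gives the following.

**Corollary 2.** *Let $n^{-1/3}\le\Delta\le cL$, for a small absolute constant $c>0$. Estimating the entropy of a monotone distribution to within $\pm\Delta$ has query complexity*

$$\Theta\Big(\min\Big\{\Big(\frac L\Delta\Big)^{2},\Big(\frac{L^2}\Delta\Big)^{2/3}\Big\}\Big)\quad\text{and}\quad\Theta\Big(\min\Big\{\Big(\frac L\Delta\Big)^{2/3},\Big(\frac{L^2}\Delta\Big)^{2/5}\Big\}\Big)$$

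*in the dual and cumulative dual models, respectively.*

Table 1 shows the consequences of Theorem 1 for constant $\Delta$. The cumulative complexity jumps from $\log^{2/3}n$ to $\log n$ when $\eta$ grows by a constant factor around $1/\log n$. The two models have the same complexity once $\eta=\Omega(\log^{-2/3}n)$.

| Promise | Dual | Cumulative dual |
|---|---|---|
| monotone, or $\eta\le c_1/\log n$ | $\Theta(\log^{4/3}n)$ | $\Theta(\log^{2/3}n)$ |
| $\eta\ge c_2/\log n$ | $\Theta(\log^{4/3}n+\eta\log^2n)$ | $\Theta(\eta\log^2n)$ |
| none [CR14, CKOS15] | $\Theta(\log^2n)$ | $\Theta(\log^2n)$ |

*Table 1: Query complexity for a fixed additive error $\Delta$. The constants $0<c_1<c_2$ depend on $\Delta$.*

An exponential separation can be recovered by changing the notion of approximation.

**Theorem 3.** *Let $D$ be promised to be monotone with $H(D)\ge3$, and consider the task of finding $\hat H\in[H(D)/2,\,2H(D)]$. It can be solved deterministically with $O(\log\log n)$ $\mathsf{CEVAL}$ queries. Solving it with probability $2/3$ requires $\Omega(\log n/\log\log n)$ dual queries.*

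**Upper bounds.** We build a piecewise constant reference function $g\approx D$, expand the entropy around $g$, and estimate the remainder by sampling. With dual access the remainder is of first order in $D-g$. Cumulative queries give the first-order term exactly, which leaves a remainder of second order.

For $q\gg\log n$ we choose the pieces adaptively, in place of the oblivious decomposition of Birgé [Bir87] used in [CR14, Can15]. The main difficulty is that a few non-monotone values can mislead the refinement at every level of the recursion. Lemma 9 gives a rule whose total loss from such values is $O(\eta)$, whatever the depth.

**Lower bounds.** We hide independent bits in disjoint blocks, so that a query reveals at most one bit. Against dual access, a bit may move mass between two distant scales. Against cumulative access, it only reshapes the mass inside one interval. This accounts for the factor $q$.

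**Sources of the techniques.** Approximating and then sampling the residual is standard in randomized integration, as is the method of independent bumps for lower bounds [Bak59]. The exponents $3/2$ and $5/2$ of $q$ are those found by Novak [Nov92] and by Novak and Petras [NP94] for integrating monotone and convex functions on an interval. Adaptive dyadic refinement goes back to Birman and Solomjak [BS67], and our analysis of its robustness uses a Carleson-type packing argument from harmonic analysis. Lemma 8 is a form of multiple importance sampling [VG95]. The lower bound for the term $\tau$ adapts the block construction of [CKOS15].

### 1.5 Organization

Section 2 contains notation and the lemma behind the additive lower bounds. Section 3 develops the two algorithmic tools. Theorem 1 is proved in Section 4, and Theorem 3 in Section 5.

## 2 Preliminaries

Entropy is measured in nats: $H(D)=\sum_x\varphi(D(x))$, where $\varphi(u)=-u\ln u$. We assume throughout that $n$ exceeds a large absolute constant and that $1\le q\le n^{1/3}$. We set $m=\lceil\log_2(n+1)\rceil$, so that $n<2^m\le 2n$.

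Intervals are sets of integers, and $f(S)=\sum_{x\in S}f(x)$. Distributions are extended by zero beyond $n$, where no query is needed.

When $D$ is $\eta$-close to monotone, we fix for the analysis a monotone distribution $M$ witnessing this, and write

$$\delta(x)=|D(x)-M(x)|,\qquad \|\delta\|_1\le2\eta .$$

Let $\psi(u,v)=u\ln(u/v)-u+v$. Direct expansion gives

$$\varphi(u)=\varphi(v)-(1+\ln v)(u-v)-\psi(u,v).\tag{1}$$

**Fact 4.** *For $u\in[0,1]$ and $v\in[n^{-3},3]$,*

$$0\le\psi(u,v)\le\min\Big\{\frac{(u-v)^2}{v},\,3L|u-v|\Big\},\qquad|\varphi(u)-\varphi(v)|\le7L|u-v|.$$

*Proof.* We have $\psi(u,v)=\int_v^u\ln(t/v)\,dt\ge0$, and the quadratic bound follows from $\ln(u/v)\le u/v-1$. If $u\le v$ then $\psi\le v-u$. If $u>v$, the integrand is at most $\ln(1/v)\le3L$. The last inequality now follows from (1). ∎

We use two classical inequalities. The second is proved in Appendix A.

**Fact 5** (Erdős [Erd45]). *Let $|a_1|,\dots,|a_r|\ge a>0$, and let $u$ be uniform in $\{0,1\}^r$. Then $\sum_ja_ju_j$ falls in any given half-open real interval of length $a$ with probability at most $2^{-r}\binom{r}{\lfloor r/2\rfloor}\le1/\sqrt r$.*

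**Fact 6** (Hardy–Littlewood). *For a finite $C\subset\mathbb Z$, let $f(x)=\sup_{J\ni x}|C\cap J|/|J|$, where $J$ ranges over finite intervals. Then $\sum_xf(x)^2\le4|C|$.*

**Definition 3.** Distributions $(D_z)_{z\in\{0,1\}^k}$ form a *block family with gap $a>0$* if there are disjoint *blocks* $B_1,\dots,B_k\subseteq[n]$ such that, for all $j$ and $z$:

- $D_z(B_j)=1/k$;
- the restriction of $D_z$ to $B_j$ depends only on $z_j$;
- flipping $z_j$ changes $\sum_{x\in B_j}\varphi(D_z(x))$ by at least $a$ in absolute value.

**Lemma 7.** *Take a block family with gap $a$, and let the $z_j$ be independent $\mathrm{Bernoulli}(p)$ bits, with $p\le1/2$ and $pk\ge400$. The output $\hat H$ of any algorithm making at most $k/2$ dual queries to $D_z$ satisfies*

$$\Pr\big[\,|\hat H-H(D_z)|\le a\sqrt{pk}/20\,\big]<1/4 .$$

*If every block is an interval, the same holds for cumulative dual queries.*

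*Proof.* Each query can be answered by reading at most one bit of $z$. For a sample, choose $j$ uniformly, read $z_j$, and sample within $B_j$. For $\mathsf{EVAL}(x)$, read the bit of the block containing $x$, if there is one. When blocks are intervals this bit also determines $\mathsf{CEVAL}(x)$, because every other block contributes a known amount, $0$ or $1/k$.

Fix the randomness of the algorithm and of this simulation, and condition on the bits read. Then $\hat H$ is fixed, and the unread bits, at least $k/2$ of them, remain independent $\mathrm{Bernoulli}(p)$. Write each as $y_ju_j$, with $y_j\sim\mathrm{Bernoulli}(2p)$ and $u_j$ a fair bit, all independent.

The number $r$ of unread indices with $y_j=1$ is binomial with mean at least $pk$. By Chebyshev's inequality, $r\ge pk/2$ except with probability $4/(pk)$. Given $y$, the entropy is a constant plus a sum of $r$ terms $a_ju_j$ with $|a_j|\ge a$. The values within $a\sqrt{pk}/20$ of $\hat H$ are covered by at most $\sqrt{pk}/10+1$ half-open intervals of length $a$. By Fact 5, the probability in question is at most

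$$\frac4{pk}+\Big(\frac{\sqrt{pk}}{10}+1\Big)\sqrt{\frac2{pk}}<\frac14 .\qquad∎$$

## 3 Estimation with a reference function

### 3.1 Sampling the remainder

Our remainders have one part of small variance, and a second part of small total size that comes from non-monotonicity. The estimator does not need to tell them apart.

**Lemma 8.** *Let $S\supseteq[n]$ be finite, let $\nu:S\to(0,\infty)$ be known with $\|\nu\|_1=O(1)$, and put $W=D+\nu$. Let $R(x)$ be computable from $x$ and $D(x)$. Suppose that $|R|\le R_1+R_2$, for nonnegative functions satisfying*

$$\sum_x\frac{R_1(x)^2}{W(x)}\le\sigma^2,\qquad R_2\le\Lambda W,\qquad\|R_2\|_1\le\Lambda\eta,\qquad\text{where }\Lambda=O(L).$$

*Then $3q$ dual queries estimate $R(S)$ to within $O(\sigma/\sqrt q+\tau)$ with probability at least $9/10$.*

*Proof.* Let $Z=\|\nu\|_1$. Draw $X_1,\dots,X_q\sim D$ and $Y_1,\dots,Y_q\sim\nu/Z$ independently, and evaluate $D$ at these points. Output $T(R)$, where

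$$T(f)=\frac1q\sum_{i=1}^q\Big(\frac{f(X_i)}{W(X_i)}+Z\,\frac{f(Y_i)}{W(Y_i)}\Big).$$

The map $T$ is linear, and every $f$ satisfies

$$\mathbb E\,T(f)=f(S),\qquad\mathbb E|T(f)|\le\|f\|_1,\qquad\operatorname{Var}T(f)\le\frac{1+Z}q\sum_x\frac{f(x)^2}{W(x)} .$$

Split $R=R'+R''$ with $|R'|\le R_1$ and $|R''|\le R_2$. The expected absolute error on $R'$ is $O(\sigma/\sqrt q)$. On $R''$ it is at most $2\Lambda\eta$. It is also $O(\Lambda\sqrt{\eta/q})$, since $\sum R_2^2/W\le\Lambda^2\eta$. Markov's inequality completes the proof. ∎

### 3.2 A robust adaptive approximation

**Lemma 9.** *Let $q\ge m$ and $\theta=m^2/q^3$, and let $D$ be $\eta$-close to monotone. With $O(q)$ $\mathsf{EVAL}$ queries one can find, with probability at least $9/10$, a partition of $S=[1,2^m)$ into $k=O(q)$ intervals and a function $g:S\to[n^{-3},3]$, constant on each interval, such that*

$$\|g\|_1=O(1)\qquad\text{and}\qquad\|\xi\|_1=O(\eta).$$

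*Here, for $x$ in the interval $I$ of the partition,*

$$b(x)=\sqrt{\theta g(x)/|I|},\qquad\xi(x)=\max\{0,\ |D(x)-g(x)|-11\,b(x)\}.$$

*Proof.* A *node* is either $\{1\}$ or an interval $I=[i\ell,(i+1)\ell)\subseteq S$, where $\ell\ge1$ is a power of two and $i\ge2$. The *roots* are $\{1\}$ and the nodes with $i\in\{2,3\}$. There are $2m-1$ roots, and they partition $S$. Both halves of a non-singleton node are nodes.

For a non-singleton node $I$, let $I^-$ and $I^+$ be the adjacent intervals of the same length on its left and right, and let $3I=I^-\cup I\cup I^+$. Set

$$\beta=\eta/q,\qquad\gamma_\ell(v)=\sqrt{\theta v/\ell}+(\theta+\beta)/\ell .$$

> **Algorithm 1: Build-Reference**
>
> 1. Process each root. A node $I$ of length $\ell$ is processed as follows.
>    - If $\ell=1$, declare $I$ a leaf.
>    - Otherwise draw two uniform *test points* in $I^-$ and two in $I^+$, all independently. Let $U$ be the larger value of $D$ at the first two, and $V$ the smaller value of $D$ at the last two. If $U>V+\gamma_\ell(V)$, *split* $I$ and process both halves. If not, declare $I$ a leaf.
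> 2. For each leaf $I$, draw a fresh uniform $x_I\in I$ and set $g=D(x_I)+\theta/|I|$ on $I$.

Since $1/n\le\theta\le1$, the values of $g$ lie in $[n^{-3},3]$. A run with $k$ leaves makes at most $9k$ queries. For the analysis, suppose that test points are drawn in advance for every non-singleton node.

**The number of leaves.** For a non-singleton node $I$ of length $\ell$, put

$$\kappa=\frac{\theta+\beta}{8\ell},\qquad A=M(\min I^-),\qquad B=M(\max I^+).$$

Call $I$ *noisy* if one of its test points has $\delta>\kappa$. Call it *steep* if $\sqrt A-\sqrt B>\frac12\sqrt{\theta/\ell}$.

Every split node is noisy or steep. Indeed, if $I$ is not noisy then $U\le A+\kappa$ and $V\ge\max\{B-\kappa,0\}$. If it is also split, then, since $\gamma_\ell$ is increasing,

$$A+\kappa>B-\kappa+\sqrt{\theta B/\ell}-\sqrt{\theta\kappa/\ell}+8\kappa .$$

From $\theta/\ell\le8\kappa$ we get $\sqrt{\theta\kappa/\ell}\le3\kappa$. Hence

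$$A>B+\sqrt{\theta B/\ell}+3\kappa\ge\big(\sqrt B+\tfrac12\sqrt{\theta/\ell}\big)^2 .$$

A point lies in $I^-\cup I^+$ for at most two nodes of each length. Summing over powers of two $\ell$, the expected number of noisy nodes is therefore at most

$$\sum_x\ \sum_{\ell:\ 8\ell\delta(x)>\theta+\beta}\frac4\ell\ \le\ \frac{64\|\delta\|_1}{\theta+\beta}\ \le\ 128q .$$

To count steep nodes, let $K=\lceil q/m\rceil$ and fix $\ell\ge2$. Fewer than $K$ nodes of length $\ell$ have index $i\le K$. For $i>K$, the intervals $3I$ lie in $[K\ell,\infty)$, and those with the same residue $i\bmod3$ are disjoint. The function $\sqrt M$ drops by at most $\sqrt{M(K\ell)}$ on $[K\ell,\infty)$, so at most $6\sqrt{\ell M(K\ell)/\theta}$ of these nodes are steep.

The intervals $(K\ell/2,K\ell]$ are disjoint, and each has $M$-mass at least $K\ell M(K\ell)/2$. Thus $\sum_\ell\ell M(K\ell)\le2/K$. There are at most $m$ lengths, so by Cauchy–Schwarz the number of steep nodes is at most

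$$mK+6\sqrt{\frac{2m}{K\theta}}\le2q+6\sqrt2\,q\le11q .$$

Each split adds one leaf. It follows that $\mathbb Ek\le2m+139q\le141q$, and that $\mathbb E\|g\|_1=1+\theta\,\mathbb Ek\le142$.

**Leaves that should have been split.** Let $\omega_I=M(\max I)$ and $o_I=M(\min I)-M(\max I)$. Call $I$ *rough* if $o_I>4\gamma_\ell(\omega_I)$; singletons are never rough. We claim that

$$\mathbb E\sum_{\text{rough leaves }I}|I|\,o_I=O(\eta).\tag{2}$$

Suppose that $I$ is rough, and that on each side at least one test point has $\delta\le o_I/4$. Then $U\ge\omega_I+\frac34o_I$ and $V\le\omega_I+\frac14o_I$. Since $\theta/\ell\le\gamma_\ell(\omega_I)<o_I/4$,

$$V+\gamma_\ell(V)\le\omega_I+\frac{o_I}4+\gamma_\ell(\omega_I)+\sqrt{\frac{\theta o_I}{4\ell}}<\omega_I+\frac{3o_I}4\le U .$$

So a rough node becomes a leaf only if *both* test points on one side have $\delta>o_I/4$.

For $s\in\{2^t:t\in\mathbb Z\}$, let $\mathcal F_s$ be the set of nodes with $s\le o_I<2s$, and let $C_s=\{x:\delta(x)>s/4\}$. By the previous paragraph, a rough $I\in\mathcal F_s$ is a leaf with probability at most $(|C_s\cap3I|/|I|)^2$.

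The drops of $M$ on the two halves of $I\in\mathcal F_s$ sum to less than $2s$. Hence one half, $E_I$, has drop less than $s$, and contains no node of $\mathcal F_s$. The sets $E_I$, for $I\in\mathcal F_s$, are pairwise disjoint. Indeed, intersecting nodes are nested; $E_{I'}=E_I$ forces $I'=I$; and $E_{I'}\subsetneq E_I$ would force $I'\subseteq E_I$.

Let $f$ be the function of Fact 6 for $C_s$. Every $x\in E_I$ satisfies $|C_s\cap3I|/|I|\le3f(x)$, and $|I|=2|E_I|$. Therefore

$$\sum_{I\in\mathcal F_s}|I|\Big(\frac{|C_s\cap3I|}{|I|}\Big)^2\le18\sum_xf(x)^2\le72|C_s| .$$

The left side of (2) is thus at most

$$\sum_s2s\cdot72|C_s|=144\sum_x\ \sum_{s<4\delta(x)}s\le1152\|\delta\|_1,$$

which proves the claim.

**The approximation error.** For $x$ in a leaf $I$ of length $\ell$, we have $\theta/\ell\le b(x)$, and so

$$|D(x)-g(x)|\le\delta(x)+\delta(x_I)+o_I+b(x).$$

Also $\omega_I\le M(x_I)\le g(x)+\delta(x_I)$, which gives

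$$\sqrt{\theta\omega_I/\ell}\le b(x)+\sqrt{\theta\delta(x_I)/\ell}\le\tfrac32b(x)+\tfrac12\delta(x_I).$$

If $I$ is not rough, it follows that $o_I\le10b(x)+2\delta(x_I)+4\beta/\ell$. In all cases, then,

$$\xi(x)\le\delta(x)+3\delta(x_I)+4\beta/\ell+o_I\cdot\mathbf 1[I\text{ is rough}].$$

Given the partition, $\mathbb E\big[|I|\delta(x_I)\big]=\delta(I)$. Summing over $x$ and using (2),

$$\mathbb E\|\xi\|_1\le4\|\delta\|_1+4\beta\,\mathbb Ek+O(\eta)=O(\eta).$$

The lemma follows by applying Markov's inequality to $k$, $\|g\|_1$ and $\|\xi\|_1$, and aborting any run that exceeds the resulting bound of $O(q)$ queries. ∎

## 4 Additive estimation of entropy

Theorem 1 is the combination of Theorems 10, 11, 12, 14 and 15 below.

For the upper bounds it suffices to use $O(q)$ queries. Dividing $q$ by a constant changes the claimed errors only by constant factors, and for bounded $q$ the output $0$ already has error at most $L$. Each algorithm calls Lemmas 8 and 9 at most once each, with independent randomness, and so succeeds with probability at least $4/5$.

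### 4.1 Dual oracles

**Theorem 10.** $\mathrm{err}_{\rm dual}(n,q,\eta)=O(\rho+\tau)$.

*Proof.* Given a reference function $g$ on $S$, the sum $\sum_x\varphi(g(x))$ is known. It remains to estimate $R(S)$ for $R=\varphi(D)-\varphi(g)$. By Fact 4, $|R|\le7L|D-g|$. We apply Lemma 8 with $\nu=g$.

If $q<m$, take $g=1/n$ on $S=[n]$, with $R_1=7LW$ and $R_2=0$. Then $\sigma=O(L)$, so $\sigma/\sqrt q=O(\rho)$.

If $q\ge m$, take $g$ from Lemma 9, with $R_1=77Lb$ and $R_2=7L\xi$. The conditions on $R_2$ hold because $\xi\le|D-g|\le W$ and $\|\xi\|_1=O(\eta)$. Moreover,

$$\sum_x\frac{b(x)^2}{W(x)}\le\sum_x\frac{b(x)^2}{g(x)}=\theta k=O(L^2/q^2).$$

Thus $\sigma=O(L^2/q)$, and again $\sigma/\sqrt q=O(\rho)$. ∎

#### 4.1.1 Lower bound

Both monotone constructions use the parameters

$$k=800q,\qquad w=\frac L{8k},\qquad s_0=1,\qquad s_j=\lceil e^ws_{j-1}\rceil\quad(1\le j\le2k).\tag{3}$$

By induction, $s_j\le(j+1)e^{wj}$. Hence $2k\,s_{2k}\le2k(2k+1)n^{1/4}=O(n^{11/12})$, and both constructions fit inside $[n]$. Points to their right have probability zero.

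**Theorem 11.** $\mathrm{err}_{\rm dual}(n,q,0)=\Omega(\rho)$.

*Proof.* We pair each short interval with a much longer one, and let a bit decide which of the two is heavier.

**Construction.** Starting at $1$, lay out consecutive intervals $A_1,\dots,A_{2k}$ with $|A_j|=s_j$. Let $B_j=A_j\cup A_{j+k}$ for $j\le k$, and let $\lambda=e^w/(1+e^w)$. If $z_j=0$, give mass $\lambda/k$ to $A_j$ and mass $(1-\lambda)/k$ to $A_{j+k}$. If $z_j=1$, exchange the two masses. Within each interval the mass is spread uniformly.

**Analysis.** Every $D_z$ is monotone. Its value on $A_{j+1}$ is at most

$$\frac{\lambda}{ks_{j+1}}\le\frac{\lambda e^{-w}}{ks_j}=\frac{1-\lambda}{ks_j},$$

which is at most its value on $A_j$. Flipping $z_j$ changes the entropy by

$$\frac{2\lambda-1}k\,\ln\frac{s_{j+k}}{s_j}\ \ge\ w\tanh\frac w2=\Omega(w\min\{1,w\}).$$

Lemma 7 with $p=1/2$ gives error $\Omega(\sqrt k\,w\min\{1,w\})=\Omega(\rho)$. ∎

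### 4.2 Cumulative dual oracles

**Theorem 12.** $\mathrm{err}_{\rm cum}(n,q,\eta)=O(\rho/q+\tau)$.

*Proof.* Summing (1) over $S$ gives

$$H(D)=\sum_x\varphi(g(x))-\sum_x\big(1+\ln g(x)\big)\big(D(x)-g(x)\big)-\sum_x\psi(D(x),g(x)).$$

If $g$ is constant on each of $O(q)$ intervals, the first two sums can be computed exactly with $O(q)$ $\mathsf{CEVAL}$ queries. We estimate the third by Lemma 8, with $R=\psi(D,g)$.

**The case $q\ge m$.** Take the $k$ intervals and the function $g$ of Lemma 9. On each interval $I$ set $\nu=g+1/(k|I|)$, so that $\|\nu\|_1=O(1)$. At any point of $I$, Fact 4 gives one of two bounds:

- if $\xi\le11b$, then $|D-g|\le22b$, and $R\le484\,b^2/g=484\,\theta/|I|$;
- otherwise $|D-g|\le2\xi$, and $R\le6L\xi$.

So we may take $R_1=484\,\theta/|I|$ and $R_2=6L\xi$. As before, $\xi\le W$ and $\|\xi\|_1=O(\eta)$. Since $W\ge1/(k|I|)$ on $I$, we have $\sum R_1^2/W\le(484\,\theta k)^2$. Thus $\sigma=O(L^2/q^2)$, and $\sigma/\sqrt q=O(\rho/q)$.

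**The case $q<m$.** Let $h=\lceil m/q\rceil$. Let $S$ be the union of the intervals $I_j=[2^{jh},2^{(j+1)h})$ for $0\le j<\lceil m/h\rceil$; there are at most $q$ of them. Query their masses and set

$$g(x)=\frac{D(I_{j-1})+D(I_j)+1/q}{|I_j|}\qquad(x\in I_j),$$

with the convention $D(I_{-1})=1$. Then $\|g\|_1\le4$. Since $|I_j|\le4^m\le4n^2$, the values of $g$ lie in $[n^{-3},3]$. We take $\nu=g$.

Let $X=\{x:D(x)>2^{h+1}g(x)\}$. We claim that $D(X)\le6\eta$. The set $X$ misses $I_0$, where $g\ge2^{-h}$. The points with $\delta(x)\ge D(x)/2$ have total $D$-mass at most $2\|\delta\|_1$. Any other point $x\in X\cap I_j$ has $M(x)>2^hg(x)$, and then monotonicity gives

$$M(I_{j-1})\ge|I_{j-1}|\,M(x)>|I_j|\,g(x)\ge D(I_{j-1})+D(I_j).$$

So $D(I_j)\le\delta(I_{j-1})$ for every $I_j$ containing such a point. These intervals have total mass at most $\|\delta\|_1$, and the claim follows.

Now $R\le g+D\ln(D/g)$. The logarithm is at most $h+1$ outside $X$, and at most $3L$ everywhere. We may therefore take $R_1=(h+1)W$ and $R_2=3L\,D\,\mathbf 1_X$. This gives $\sigma=O(h)=O(L/q)$, and $\sigma/\sqrt q=O(\rho/q)$. ∎

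**Remark 13.** The algorithm of [CR14, Sect. 4.2.2] flattens $D$ on $\ell$ Birgé intervals. It then discards each interval $I$ whose pointwise value $d=D(I)/|I|$ is below a cutoff $t$, which is $1/\mathrm{polylog}(n)$ for constant $\Delta$. The loss is bounded there by $\ell\,t\log(1/t)$. However, the interval contributes $|I|\,d\log(1/d)$ to the entropy, so a factor $|I|$ is missing. For the uniform distribution, every interval is discarded and the loss is $\log n$. The next theorem shows that no other algorithm attains the stated bound.

#### 4.2.1 Lower bound

**Theorem 14.** $\mathrm{err}_{\rm cum}(n,q,0)=\Omega(\rho/q)$.

*Proof.* Each block is now a single interval, on which the distribution is either flat or has one step.

**Construction.** With the parameters (3), lay out consecutive intervals $B_1,\dots,B_k$ starting at $1$, where $|B_j|=s_{j-1}+s_j$.

- If $z_j=0$, spread mass $1/k$ uniformly over $B_j$.
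- If $z_j=1$, spread mass $1/(2k)$ uniformly over its first $s_{j-1}$ points, and mass $1/(2k)$ uniformly over its last $s_j$ points.

**Analysis.** In both cases $D_z$ is non-increasing on $B_j$, with values between $1/(2ks_j)$ and $1/(2ks_{j-1})$. Hence every $D_z$ is monotone.

The entropy contributions of $B_j$ in the two cases are $\frac1k\ln\big(k(s_{j-1}+s_j)\big)$ and $\frac1k\ln\big(2k\sqrt{s_{j-1}s_j}\big)$. Their difference is

$$\frac1k\ln\cosh\Big(\frac12\ln\frac{s_j}{s_{j-1}}\Big)\ \ge\ \frac1k\ln\cosh\frac w2=\Omega\Big(\frac{w\min\{1,w\}}k\Big).$$

The blocks are intervals, so Lemma 7 with $p=1/2$ applies to cumulative queries. It gives error $\Omega(w\min\{1,w\}/\sqrt k)=\Omega(\rho/q)$. ∎

### 4.3 Lower bound for distributions close to monotone

Theorems 11 and 14 remain valid for every $\eta$, since increasing $\eta$ only weakens the promise. If $\eta<n^{-5/6}$ then $\tau\le Lq^{-5/2}\le\rho/q$, so they already give the lower bounds of Theorem 1. The next theorem covers the remaining values of $\eta$.

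**Theorem 15.** *If $\eta\ge n^{-5/6}$, then $\mathrm{err}_{\rm dual}(n,q,\eta)$ and $\mathrm{err}_{\rm cum}(n,q,\eta)$ are both $\Omega(\tau)$.*

*Proof.* Let $k=\lceil800\max\{q,1/\eta\}\rceil$ and $p=\eta/2$, so that $pk\ge400$. Starting at $1$, lay out $k$ consecutive intervals of length $\lfloor n/k\rfloor\ge n^{1/7}$, each of mass $1/k$. The $j$-th interval is uniform if $z_j=0$, and has all its mass on its first point if $z_j=1$. This is a block family with gap $L/(7k)$.

The distribution with $z=0$ is monotone, and $D_z$ is within distance $\frac1k\sum_jz_j$ of it. By Chebyshev's inequality, this is at most $2p=\eta$ except with probability $1/(pk)\le1/400$. An algorithm that is correct under the promise therefore succeeds on a random $D_z$ with probability greater than $1/4$. By Lemma 7, its error in either model is

$$\Omega\big(L\sqrt{\eta/k}\big)=\Omega\big(L\min\{\sqrt{\eta/q},\,\eta\}\big).\qquad∎$$

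## 5 Multiplicative estimation: an exponential separation

We now prove Theorem 3. For a monotone distribution, the entropy is comparable to $\mathbb E_{X\sim D}\ln X$, an observation going back to Wyner [Wyn72]. A coarse view of the cumulative distribution function determines this expectation well enough.

### 5.1 Upper bound for cumulative dual oracles

Let $\mu=\mathbb E\ln X$. Monotonicity gives $D(x)\le1/x$, so $\mu\le H(D)$. Gibbs' inequality, applied to the distribution $6/(\pi^2x^2)$ on the positive integers, gives $H(D)\le2\mu+\frac12$.

Let $Y$ be the least number of the form $(3/2)^j$, with $j\ge0$ an integer, such that $Y\ge\ln X$. The law of $Y$ is determined by $\mathsf{CEVAL}$ queries at the $O(\log\log n)$ points $\lfloor\exp((3/2)^j)\rfloor$ that lie in $[n]$. Since $\ln X\le Y\le1+\frac32\ln X$, the output $\hat H=\mathbb EY+\frac14$ satisfies

$$\frac{H(D)}2\le\mu+\frac14\le\hat H\le\frac54+\frac32H(D)\le2H(D),$$

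where the last step uses $H(D)\ge3$. ∎

### 5.2 Lower bound for dual oracles

We hide one heavy interval among many geometrically growing ones. Compare the $\Omega(\log n/\log\log n)$ lower bound of [Can15] for testing monotonicity with $\mathsf{EVAL}$ queries.

**Construction.** Let $t=\lceil L\rceil$ and $r=\lfloor L/(2\ln t)\rfloor$. After the *head* $\{1,\dots,32\}$, lay out consecutive intervals $A_1,\dots,A_r$ with $|A_j|=t^j$. This uses $O(\sqrt n)$ points. For $J\in[r]$, the distribution $D_J$ gives mass $100/L$ to $A_J$, mass $100/L^2$ to every other $A_j$, and the remaining mass to the head. It is uniform on each of these sets.

The mass of the head is $1-O(1/L)$ and does not depend on $J$. Since $t\ge L$, every $D_J$ is monotone. Uniformly in $J$,

$$H(D_J)=\ln32+50\,J/r+o(1).$$

Thus $H(D_J)\ge3$ for all $J$. Moreover $H(D_J)<5$ when $J\le r/100$, while $H(D_J)>25$ when $J\ge r/2$. A factor-$2$ estimate distinguishes these two ranges.

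**Analysis.** Let $J$ be uniform in either range. Consider a reference run of a $q$-query algorithm, in which samples are uniform on the head, $\mathsf{EVAL}$ is answered truthfully outside the $A_j$, and $\mathsf{EVAL}$ on every $A_j$ is answered as if its mass were $100/L^2$. This run is independent of $J$.

Couple it with the real run. They agree unless a real sample leaves the head, which has probability $O(q/L)$, or the reference run evaluates a point of $A_J$, which has probability $O(q/r)$. The output distributions for the two ranges are therefore within total variation distance $O(q/r)$. A correct algorithm needs this distance to be at least $1/3$, so $q=\Omega(r)=\Omega(\log n/\log\log n)$. ∎

## Appendix A: The maximal inequality

*Proof of Fact 6.* Fix $\lambda\in(0,1)$. The set $\{f>\lambda\}$ is the union of the finitely many intervals $J$ with $|C\cap J|>\lambda|J|$. Take a minimal subfamily with the same union. No point lies in three of its members, because among three intervals with a common point, one is contained in the union of the other two. Hence

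$$|\{f>\lambda\}|\le\sum_J|J|\le\frac1\lambda\sum_J|C\cap J|\le\frac{2|C|}\lambda .$$

Since $f\le1$, we conclude that $\sum_xf(x)^2=\int_0^12\lambda\,|\{f>\lambda\}|\,d\lambda\le4|C|$. ∎
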